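# On the Optimal Error Floor of Constrained Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained cooperative multi-agent reinforcement learning (MARL) can have a positive duality gap. Chen, Zhou and Huang (2024) avoid this gap with a decentralized primal algorithm. It uses $\mathcal O(\epsilon^{-4})$ samples and converges up to an error floor $\mathcal O(\zeta/(1-\gamma)^2)$, where $\zeta$ is the advantage gap. We lower the floor to $\zeta/(1-\gamma)$ and the sample complexity to $\widetilde{\mathcal O}(\epsilon^{-2})$, with optimal dependence on the numbers of states, agents and actions up to logarithmic factors. We then determine the exact trade-off between the floor and the sample budget. For $M$ agents with $q$ actions each, as $q$ grows, the best floor attainable with $\widetilde{\mathcal O}(q^\ell)$ samples is
$$\min\Big\{1,\frac{M-\ell}{\ell}\Big\}\cdot\frac{\zeta}{1-\gamma},\qquad \ell=1,\dots,M,$$
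including the constant. For $\ell>M/2$ the gap is measured off-policy, which makes no difference in episodic problems. Thus a budget linear in $q$ gives the best floor available up to about the square root of the number of joint actions. Beyond that point the floor falls to zero in explicit steps.

## 1 Introduction

In cooperative MARL, several agents act in a common environment and maximize a team reward. Constrained cooperative MARL also requires several safety scores to stay above given thresholds. Because the agents randomize independently, the set of occupation measures is nonconvex and strong duality can fail (Alatur et al., 2023; Chen et al., 2024).

Chen et al. (2024, Theorem 3) give a global guarantee that does not involve the duality gap. Write $H=1/(1-\gamma)$. With $\mathcal O(\epsilon^{-4})$ samples, their algorithm returns a random product policy $\pi$ such that
$$V_0(\pi^*)-\mathbb E V_0(\pi)\le \mathcal O(\epsilon+H^2\zeta_0),\qquad \xi_k-\mathbb E V_k(\pi)\le\mathcal O\big(\epsilon+H^2\max_{j\ge1}\zeta_j\big).$$
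Here $V_0$ is the objective, $V_k\ge\xi_k$ are the constraints, and the advantage gap $\zeta_k$ measures how far the global advantage is from the sum of the local advantages. The terms in $\zeta_k$ do not decrease with more samples. We call them the *error floor*. This guarantee leaves two questions open.

***Q1:*** *What are the smallest floor and the best sample complexity for an algorithm whose cost is polynomial in the number of agents?*

***Q2:*** *How many samples does it take to go below that floor?*

### 1.1 Our Contributions

For Q1, we give a decentralized polynomial-time algorithm with floor $H\zeta_k$ for each $k$. Its sample complexity is optimal up to logarithmic factors and a factor $H^2$. It needs no Slater condition, and it competes with the best *correlated* feasible policy. We also prove that the floor is optimal: reducing it by any constant factor takes exponentially many samples in the number of agents.

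For Q2, we give an algorithm in which coalitions of $\ell$ agents explore together, and a lower bound that matches its floor exactly.

The table lists the upper bounds. There $D_1=(\sum_m\sqrt{|\mathcal A^{(m)}|})^2$. For $\ell>M/2$, $D_\ell$ is the largest number of joint actions of $\ell$ agents, and $\bar\zeta_k$ is the off-policy gap of Section 2.

| Result | Guarantee holds for | Floor of constraint $k$ | Samples |
|---|---|---|---|
| Chen et al. (2024), Theorem 3 | random product policy | $\mathcal O(H^2\max_j\zeta_j)$ | $\mathcal O(\epsilon^{-4})$ |
| Theorem 2, $\ell=1$ | random product policy | $H\zeta_k$ | $\widetilde{\mathcal O}(\lvert\mathcal S\rvert D_1H^5\epsilon^{-2})$ |
| Theorem 2, $\ell>M/2$ | random product policy | $\frac{M-\ell}{\ell}H\bar\zeta_k$ | $\widetilde{\mathcal O}(\lvert\mathcal S\rvert D_\ell H^5\epsilon^{-2})$ |
| Theorem 3(a) | one product policy | $2H\zeta_k$ | $\widetilde{\mathcal O}(\lvert\mathcal S\rvert D_1H^5\epsilon^{-2})$ |
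| Theorem 3(b) | one product policy | $H\zeta_k$ | $\widetilde{\mathcal O}((\lvert\mathcal S\rvert+H^2\epsilon^{-2})D_1H^5\epsilon^{-2})$ |

### 1.2 Related Work

**Constrained cooperative MARL:** The closest work is Chen et al. (2024), who introduced the advantage gap and extended the CRPO method of Xu et al. (2021). Lu et al. (2021) and Ying et al. (2023) prove convergence to stationary points. Fan et al. (2026) bound stationarity and the constraint violation of a policy mixture under factored dynamics. Amaya-Corredor et al. (2026) work with coordination graphs. We know of no earlier lower bound on sample complexity in terms of the advantage gap.

**Single-agent methods:** With one agent and one constraint, the optimal sample complexity is $\widetilde\Theta(|\mathcal S||\mathcal A|H^3\epsilon^{-2})$ (Azar et al., 2013; Vaswani et al., 2022). We run one online learner per state, following Even-Dar et al. (2009). It is known that approximation errors can be made to cost one factor of $H$ rather than two (Agarwal et al., 2021; Weisz et al., 2022). Our learners are Exp3 and Exp4 (Auer et al., 2002) with implicit exploration (Neu, 2015). Jin et al. (2021) use independent bandit learners to avoid the joint action space when learning equilibria.

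**Misspecification and coalitions:** Hiding an optimum inside an approximation error is a familiar way to prove query lower bounds (Chierichetti et al., 2015; Du et al., 2020). Those works measure uniform distance to a linear function, which is a different quantity from the advantage gap. Pearce and Tambe (2007) average over coalition deviations to bound the quality of local optima in distributed constraint optimization. Playing a fixed point of a mixture of deviations is the method of Gordon et al. (2008).

## 2 Advantage Gaps and Coalitions

There are $M\ge2$ agents, a finite state space $\mathcal S$, and finite action sets $\mathcal A^{(m)}$ with at least two elements each. Let $\mathcal A=\prod_m\mathcal A^{(m)}$. The team-average reward $r_0$ and safety scores $r_1,\dots,r_K$ map $\mathcal S\times\mathcal A$ to $[0,1]$. The transition kernel is $\mathcal P$, the discount factor is $\gamma\in(0,1)$, and the initial distribution $\rho$ is known.

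All policies are stationary. A *joint policy* $\mu(\cdot|s)$ may be any distribution on $\mathcal A$, while a *product policy* makes the agents independent. Let $V_k(\mu;s)$, $Q_k(\mu;s,a)$ and $A_k=Q_k-V_k$ be the discounted value, action value and advantage for $r_k$. Put $V_k(\mu)=\mathbb E_{s\sim\rho}V_k(\mu;s)$. The problem is
$$\max_{\text{product }\pi}V_0(\pi)\quad\text{s.t.}\quad V_k(\pi)\ge\xi_k,\quad k=1,\dots,K.\tag{1}$$
We assume that it is feasible. Let $\pi^*$ be a solution, and let $\mu^\dagger$ solve the same problem over joint policies, so that $V_0(\mu^\dagger)\ge V_0(\pi^*)$.

A *sample* is a query $(s,a)$ to a generative model, which returns $s'\sim\mathcal P(\cdot|s,a)$ and $r_0(s,a),\dots,r_K(s,a)$. Sample complexity means the expected number of queries. With $\nu_\mu$ the normalized occupation measure, the performance difference lemma (Kakade and Langford, 2002) states that
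$$V_k(\mu')-V_k(\mu)=H\,\mathbb E_{(s,a)\sim\nu_{\mu'}}A_k(\mu;s,a).\tag{2}$$

For $B\subseteq[M]$, let $[a^B,b]$ be the joint action that follows $a$ on $B$ and $b$ elsewhere. For $f:\mathcal A\to\mathbb R$, define the error of its agent-by-agent expansion around $b$:
$$Rf(a,b)=f(a)-f(b)-\sum_{m=1}^M\big(f([a^{\{m\}},b])-f(b)\big).$$
With suprema over product policies $\pi$, set
$$\zeta_k=\sup_{\pi,s,a}\big|\mathbb E_{b\sim\pi(\cdot|s)}\,R\,Q_k(\pi;s,\cdot)(a,b)\big|,\qquad \bar\zeta_k=\sup_{\pi,s,a,b}\big|R\,Q_k(\pi;s,\cdot)(a,b)\big|.$$
The expectation in the first formula equals $A_k(\pi;s,a)-\sum_mA_k^{(m)}(\pi;s,a^{(m)})$, where
$$A_k^{(m)}(\pi;s,a^{(m)})=\mathbb E_{b\sim\pi(\cdot|s)}Q_k(\pi;s,[a^{\{m\}},b])-V_k(\pi;s)$$
is the local advantage. So $\zeta_k$ is exactly the advantage gap of Chen et al. (2024). We call $\bar\zeta_k$ the *off-policy advantage gap*.

**Fact 1.** *We have $\zeta_k\le\bar\zeta_k\le2M\zeta_k$. Moreover, $\bar\zeta_k=\zeta_k$ if the transitions do not depend on the actions, or if every state is either absorbing or cannot be revisited.*

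*Proof.* The first inequality is immediate. Each $Q_k(\pi;s,\cdot)$ is within $\zeta_k$ of a sum of single-agent functions. The operator $R$ vanishes on such sums and satisfies $|Rf|\le2M\|f\|_\infty$, which gives the second inequality. In the stated special cases, replacing $\pi(\cdot|s)$ by a point mass at $b$ changes $Q_k(\pi;s,\cdot)$ only by an additive constant. Hence the two suprema agree. $\square$

Our first result bounds the error when the expansion uses coalitions in place of single agents.

**Theorem 1.** *Suppose that $|Rf(a,b)|\le z$ for all $a,b$. Then for all $a,b$ and $1\le\ell\le M$,*
$$\Big|f(a)-f(b)-\frac M\ell\,\mathbb E_{|B|=\ell}\big[f([a^B,b])-f(b)\big]\Big|\le\frac{M-\ell}{\ell}\,z,$$
*where $B$ is a uniformly random set of $\ell$ agents.*

*Proof.* Let $\phi_j=\mathbb E_{|B|=j}f([a^B,b])-f(b)$. For $|B|=j\ge2$, expand $f(b)$ around the hybrid action $[a^B,b]$. Agents outside $B$ contribute nothing, so
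$$Rf\big(b,[a^B,b]\big)=(j-1)\big(f([a^B,b])-f(b)\big)-\sum_{m\in B}\big(f([a^{B\setminus\{m\}},b])-f(b)\big).$$
Averaging over $B$ gives $|(j-1)\phi_j-j\phi_{j-1}|\le z$, that is,
$$\Big|\frac{\phi_j}{j}-\frac{\phi_{j-1}}{j-1}\Big|\le z\Big(\frac1{j-1}-\frac1j\Big).$$
Sum over $j=\ell+1,\dots,M$ and multiply by $M$. $\square$

The bound is smaller than $z$ exactly when $\ell>M/2$. We therefore only need algorithms for $\ell=1$ and $\ell>M/2$.

## 3 Coalition Primal-Dual Algorithm

### 3.1 Learners and Policies

A *learner* keeps a distribution $w$, initially uniform, on a finite set $X$ of proposals. It draws $x\sim w$, a part $\chi(x)$ of the proposal is executed, and it observes a loss $y\in[0,1]$. With step size $\eta$, it then updates
$$w_{\rm new}(x')\propto w(x')\exp\Big(-\eta\,\frac{y\,\mathbb 1\{\chi(x')=\chi(x)\}}{w(\{x'':\chi(x'')=\chi(x)\})+\eta}\Big).\tag{3}$$

**Case $\ell=1$.** Each agent $m$ has one learner per state, with $X=\mathcal A^{(m)}$ and $\chi$ the identity. The policy $\mu(\cdot|s)$ is the product of the learners' distributions at $s$.

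**Case $\ell>M/2$.** Each state has one learner, with $X=\mathcal A$. To sample from $\mu(\cdot|s)$, draw i.i.d. pairs $(B_1,x_1),(B_2,x_2),\dots$ until the sets $B_i$ cover $[M]$. Here $B_i$ is a uniform set of $\ell$ agents and $x_i\sim w$ is independent of it. Each agent plays its entry of the first $x_i$ whose set $B_i$ contains it. The learner's draw is $x_1$, and $\chi(x)=x^{B_1}$. Deleting the first pair does not change the law of the sequence, so
$$\text{the executed action is }[x_1^{B_1},b],\text{ with }b\sim\mu(\cdot|s)\text{ independent of }(B_1,x_1).\tag{4}$$

**Algorithm 1: Coalition Primal-Dual Algorithm**

**Inputs:** coalition size $\ell$, targets $\theta_0,\dots,\theta_K\le H$, and parameters $T,h,\beta$. Drop every index with $\theta_k\le0$. If none remains, accept any product policy.

For $t=1,\dots,T$:

1. Let $\mu_t$ be the policy defined by the current learners.
2. Define a probability vector by $\lambda_{t,k}\propto\exp\big(\beta\sum_{\tau<t}(\theta_k-\widehat V_{k,\tau})\big)$.
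3. From each state $s$, run $\mu_t$ for $h$ steps. Let $G$ be the discounted return for the reward $\sum_k\lambda_{t,k}r_k$. Update the learners at $s$ by (3), using their draws at the first step and the loss $1-G/H$.
4. Run $\mu_t$ for $h$ steps from $\rho$, and let $\widehat V_{k,t}$ be the discounted return for $r_k$.

**Accept** if $\frac1T\sum_t\widehat V_{k,t}\ge\theta_k-\epsilon/4$ for all $k$. Otherwise reject.

**Output:** Draw $\widetilde T$ uniformly from $\{1,\dots,T\}$. If $\ell=1$, return $\mu_{\widetilde T}$. Otherwise return the random deterministic policy that Lemma 2 (Appendix E) associates with $\mu_{\widetilde T}$.

### 3.2 Convergence Analysis

Define
$$g_k=\begin{cases}\zeta_k,&\ell=1,\\[2pt] \frac{M-\ell}{\ell}\bar\zeta_k,&\ell>M/2,\end{cases}\qquad D_\ell=\begin{cases}\big(\sum_m\sqrt{|\mathcal A^{(m)}|}\big)^2,&\ell=1,\\[2pt] \max_{|B|=\ell}\prod_{m\in B}|\mathcal A^{(m)}|,&\ell>M/2.\end{cases}$$

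**Theorem 2.** *Let $\ell=1$ or $M/2<\ell\le M$, and let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Run Algorithm 1 with $\theta_k=\xi_k-Hg_k$ for $k\ge1$, choosing $\theta_0$ by bisection and the parameters as in Appendix A. With probability at least $1-\delta$ over training, the output product policy $\pi$ satisfies*
$$V_0(\mu^\dagger)-\mathbb EV_0(\pi)\le Hg_0+\epsilon,\qquad \xi_k-\mathbb EV_k(\pi)\le Hg_k+\epsilon,\quad k=1,\dots,K,$$
*where the expectation is over the output step. The sample complexity is $\widetilde{\mathcal O}(|\mathcal S|D_\ell H^5\epsilon^{-2})$.*

The notation $\widetilde{\mathcal O}$ hides powers of $L=\ln\big(4(K+1)|\mathcal S|D_\ell H^2/(\epsilon\delta)\big)$. As in Chen et al. (2024), the algorithm takes the gaps of the constraints as inputs. Any upper bounds on $g_1,\dots,g_K$ may replace them in both the algorithm and the theorem. The value of $g_0$ is not needed.

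For $\ell=1$, an agent uses only the states, its own actions and the team returns, which require one network average per rollout. For $\ell>M/2$, training is centralized. In both cases the running time is polynomial in $K$ and the sample bound, since $|\mathcal A|\le D_\ell^2$ when $\ell>M/2$.

**Comparison with the existing art.** For $\ell=1$, Theorem 2 uses the same gaps and the same averaged criterion as inequalities (12) and (13) of Chen et al. (2024). The floor is smaller by a factor $H$, and each constraint pays only for its own gap. The sample complexity falls from $\epsilon^{-4}$ to $\epsilon^{-2}$, and the benchmark rises from $\pi^*$ to $\mu^\dagger$.

**Technical novelty.** Overlapping coalitions cannot all play their own proposals, so the usual sum of independent regrets is unavailable. Property (4) resolves this: the learner's expected payoff is the value of $\mu_t$, while the payoff of a fixed proposal is the coalition average in Theorem 1. The learner's regret then controls the global advantage with no further loss in the floor.

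## 4 Learning a Single Product Policy

Theorem 2 bounds an average over one random draw shared by the agents. For $\ell=1$ we can remove this draw.

**Theorem 3.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. There are decentralized polynomial-time algorithms that, with probability at least $1-\delta$, return one product policy $\widehat\pi$ satisfying*
$$V_0(\mu^\dagger)-V_0(\widehat\pi)\le cH\zeta_0+\epsilon,\qquad\xi_k-V_k(\widehat\pi)\le cH\zeta_k+\epsilon,\quad k=1,\dots,K,$$
*in each of the following cases:*

*(a) $c=2$, with $\widetilde{\mathcal O}(|\mathcal S|D_1H^5\epsilon^{-2})$ samples;*

*(b) $c=1$, with $\widetilde{\mathcal O}\big((|\mathcal S|+H^2\epsilon^{-2})D_1H^5\epsilon^{-2}\big)$ samples.*

**Proof logic.** For (a), each agent imitates its own action frequencies under the output of Theorem 2. This discards the correlation between agents, at a cost of at most $H\zeta_k$. For (b), we replace the multiplier update by the primal rule of Xu et al. (2021) and Chen et al. (2024), which selects one violated target in each iteration. See Appendix B.

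## 5 Sample Budget vs. Error Floor

The following lower bounds apply to all algorithms. They may be centralized and computationally unbounded, and they may output correlated policies. Expectations in this section include all randomness. Let
$$\alpha_\ell=\min\{1,(M-\ell)/\ell\}.$$

**Theorem 4.** *Let each agent have $q\ge2$ actions, and let $1\le\ell<M$ and $\zeta\in(0,1]$. Put*
$$p=\mathbb P\big(\mathrm{Bin}(M,1/q)>\ell\big)\le\binom M{\ell+1}q^{-(\ell+1)}.$$
*For every $|\mathcal S|$ and $\gamma$ there is a family of feasible instances with $K=1$ and $\zeta_k=\bar\zeta_k=\zeta$ with the following property. Every algorithm with sample complexity at most $n$ satisfies, on some instance,*
$$V_0(\pi^*)-\mathbb EV_0(\pi)=\xi_1-\mathbb EV_1(\pi)\ge\alpha_\ell H\zeta\Big(1-p-2\sqrt{np/|\mathcal S|}\Big).$$

Take $q=2$ and $\ell=\lfloor(\frac12+\kappa)M\rfloor$ for a small $\kappa>0$. Then $\alpha_\ell\ge\frac{1-2\kappa}{1+2\kappa}$, and Hoeffding's inequality gives $p\le e^{-2\kappa^2M}$. So even with binary actions, a floor $\alpha H\zeta$ with any fixed $\alpha<1$ requires $e^{\Omega(M)}$ samples.

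The next result shows that the sample complexity for $\ell=1$ is optimal in $|\mathcal S|$, $M$, the action set sizes and $\epsilon$, up to logarithmic factors.

**Theorem 5.** *Let $\gamma\ge1/2$, $|\mathcal S|\ge2$ and $0<\epsilon\le H/128$. For any action sets there is a family of instances with all $\bar\zeta_k=0$ with the following property. Every algorithm with sample complexity at most $2^{-23}|\mathcal S|D_1H^3\epsilon^{-2}$ has $V_0(\pi^*)-\mathbb EV_0(\pi)\ge2\epsilon$ on some instance.*

**Corollary 1.** *Fix $M\ge2$, $K\ge1$, $\gamma\ge1/2$, $\zeta\in(0,1]$ and $\alpha>0$. Consider the feasible instances with $|\mathcal S|\ge2$ states, $q$ actions per agent and all $\bar\zeta_k\le\zeta$. As $q\to\infty$, the minimax sample complexity of making $V_0(\pi^*)-\mathbb EV_0(\pi)$ and all $\xi_k-\mathbb EV_k(\pi)$ at most $\alpha H\zeta$ is*
$$\begin{cases}\widetilde\Theta\big(|\mathcal S|\,q\big),&1<\alpha\le1/(128\zeta),\\[2pt] \widetilde\Theta\big(|\mathcal S|\,q^{\lceil M/(1+\alpha)\rceil}\big),&0<\alpha<1\text{ and }M/(1+\alpha)\notin\mathbb Z.\end{cases}$$

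*Proof.* In the first case, apply Theorem 2 with $\ell=1$ and small constants $\epsilon,\delta$, and apply Theorem 5 with $\epsilon=\alpha H\zeta$. The failure event of Theorem 2 adds at most $\delta H$ to the error.

In the second case, let $\ell=\lceil M/(1+\alpha)\rceil$. Then $\ell>M/2$, $\ell\ge2$ and $\alpha_\ell<\alpha<\alpha_{\ell-1}$. Theorem 2 gives the upper bound in the same way. Theorem 4 with $\ell-1$ has $p=\mathcal O(q^{-\ell})$ and forces $np/|\mathcal S|=\Omega(1)$. $\square$

For example, with six agents the optimal floors are as follows.

| Samples, up to logarithms | $q$ | $q^2$ | $q^3$ | $q^4$ | $q^5$ | $q^6$ |
|---|---|---|---|---|---|---|
| Floor divided by $H\zeta$ | $1$ | $1$ | $1$ | $1/2$ | $1/5$ | $0$ |

## 6 Conclusion

We have shown that $\zeta/(1-\gamma)$ is the optimal floor for algorithms whose cost is polynomial in the number of agents, and that it is reached with $\widetilde{\mathcal O}(\epsilon^{-2})$ samples. We have also found the exact rate at which larger budgets lower the floor.

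Three points remain open. The horizon factor in the sample complexity lies between $H^3$ and $H^5$. For a single policy, we obtain the constant $1$ at the optimal rate only when $|\mathcal S|\ge H^2/\epsilon^2$. Finally, our upper bounds for $\ell>M/2$ use the off-policy gap and the averaged criterion, and we do not know the trade-off without them.

# Appendix

## A Proof of Theorem 2

Choose
$$T=\lceil CD_\ell H^4L\epsilon^{-2}\rceil,\qquad h=\lceil H\ln T\rceil,\qquad\beta=H^{-1}\sqrt{L/T},$$
where $C$ is a large absolute constant. Truncating a rollout after $h$ steps lowers its expected return by at most $H\gamma^h\le H/T$. The learners use the step size of Lemma 1 with $\Lambda$ a large constant multiple of $L$. In that lemma, $n=|\mathcal A^{(m)}|$ if $\ell=1$, and $n=D_\ell$ otherwise.

The bisection makes $\mathcal O(L)$ runs. The numbers of learners, proposals and constraints all have logarithm $\mathcal O(L)$. By a union bound, all the concentration events below hold together with probability at least $1-\delta$. We work on this event.

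**Step 1: regret at one state.** Let $Q_t$, $V_t$, $A_t$ and $A_t^{(m)}$ be the $\lambda_t$-weighted sums of the corresponding functions of $\mu_t$. Condition on the history before line 3 of iteration $t$.

Fix $s$. For the analysis, draw in advance a truncated return $G_t(a)$ for every possible first joint action $a$, independently of the action actually chosen. The algorithm observes one of these returns.

If $\ell=1$, the loss function of agent $m$ is $u\mapsto1-G_t([u,b])/H$, where $b$ holds the other agents' draws. It is independent of agent $m$'s own draw. Consider the realized loss minus the loss of a fixed proposal $u$. It lies in $[-1,1]$, and its conditional mean is within $1/T$ of $A_t^{(m)}(s,u)/H$. Lemma 1 and Azuma's inequality give
$$\sum_{t=1}^TA_t^{(m)}(s,u)\le\mathcal O\Big(H\sqrt{|\mathcal A^{(m)}|TL}\Big)\quad\text{for all }s,m,u.\tag{5}$$

If $\ell>M/2$, the loss function is $u\mapsto1-G_t([u,b])/H$ on the joint actions $u$ of $B_1$, with $b$ as in (4). By (4), this function and $B_1$ are independent of the learner's draw. The executed action has law $\mu_t(\cdot|s)$, so its expected action value is $V_t(s)$. The same two inequalities give
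$$\sum_{t=1}^T\Big(\mathbb E_{|B|=\ell,\ b\sim\mu_t(\cdot|s)}Q_t(s,[a^B,b])-V_t(s)\Big)\le\mathcal O\big(H\sqrt{D_\ell TL}\big)\quad\text{for all }s,a.\tag{6}$$

**Step 2: the global advantage.** If $\ell=1$, then $\mu_t$ is a product policy, so
$$A_t(s,a)\le\sum_mA_t^{(m)}(s,a^{(m)})+\sum_k\lambda_{t,k}\zeta_k.$$

Now let $\ell>M/2$. By Lemma 2, $Q_k(\mu_t;\cdot,\cdot)$ is a convex combination of action value functions of deterministic policies. These are product policies and $R$ is linear, so $|R\,Q_k(\mu_t;s,\cdot)|\le\bar\zeta_k$. Apply Theorem 1 and average over $b\sim\mu_t(\cdot|s)$:
$$A_t(s,a)\le\frac M\ell\Big(\mathbb E_{B,b}\,Q_t(s,[a^B,b])-V_t(s)\Big)+\sum_k\lambda_{t,k}g_k.$$

Use (5) in the first case, and (6) with $M/\ell<2$ in the second. Both give
$$\sum_tA_t(s,a)\le\sum_{t,k}\lambda_{t,k}g_k+\mathcal O\big(H\sqrt{D_\ell TL}\big)\quad\text{for all }s,a.$$
Integrate against $\nu_{\mu^\dagger}$ and apply (2). For $C$ large enough,
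$$\sum_{t,k}\lambda_{t,k}\big(V_k(\mu^\dagger)-Hg_k-V_k(\mu_t)\big)\le\mathcal O\big(H^2\sqrt{D_\ell TL}\big)\le\epsilon T/8.$$

Call the targets *attainable* if $\theta_k\le V_k(\mu^\dagger)-Hg_k$ for every index that was not dropped. For attainable targets we obtain
$$\sum_{t,k}\lambda_{t,k}\big(\theta_k-V_k(\mu_t)\big)\le\epsilon T/8.\tag{7}$$
So far we have used only that $\lambda_t$ is a probability vector chosen before line 3.

**Step 3: the multipliers.** Line 2 is the exponential weights rule with gains in $[-H,H]$. Its regret is at most $\ln(K+1)/\beta+\beta TH^2/2$, so
$$\max_k\sum_t(\theta_k-\widehat V_{k,t})\le\sum_{t,k}\lambda_{t,k}(\theta_k-\widehat V_{k,t})+\mathcal O(H\sqrt{TL}).$$
Azuma's inequality and the truncation bound show that
$$\Big|\sum_t\big(\widehat V_{k,t}-V_k(\mu_t)\big)\Big|\quad\text{and}\quad\Big|\sum_{t,k}\lambda_{t,k}\big(\widehat V_{k,t}-V_k(\mu_t)\big)\Big|$$
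are also $\mathcal O(H\sqrt{TL})$. Each of these error terms is at most $\epsilon T/16$. Together with (7), this proves two properties:

- (i) A run with attainable targets accepts.
- (ii) An accepting run has $\frac1T\sum_tV_k(\mu_t)\ge\theta_k-\epsilon/2$ for all $k$.

Property (ii) is trivial for dropped indices, because values are nonnegative.

**Step 4: the objective.** The targets $\theta_k=\xi_k-Hg_k$, $k\ge1$, meet the attainability condition because $\mu^\dagger$ is feasible. Let $\theta_0$ range over $0,\epsilon/2,\epsilon,\dots$, up to the first grid point above $H$. Declare that last point rejected without running it. By (i), $\theta_0=0$ is accepted.

Bisection finds an accepted point $\theta_0$ whose successor is rejected. The successor is not attainable, so
$$\theta_0+\epsilon/2>V_0(\mu^\dagger)-Hg_0.$$
Use the output of the accepted run. It satisfies $\mathbb EV_k(\pi)=\frac1T\sum_tV_k(\mu_t)$, by Lemma 2 when $\ell>M/2$. Property (ii) now gives both claimed inequalities.

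Each run uses $T(|\mathcal S|+1)h$ samples, and the output step uses at most $|\mathcal S|H$ in expectation. The total is $\mathcal O(|\mathcal S|D_\ell H^5L^3\epsilon^{-2})$. $\square$

## B Proof of Theorem 3

**Proof of (a).** Apply Theorem 2 with $\ell=1$, accuracy $\epsilon/2$ and failure probability $\delta/2$. For the selected run, let $\bar\nu=\frac1T\sum_t\nu_{\mu_t}$.

Draw $N$ independent pairs $(s,a)\sim\bar\nu$. Each is obtained by choosing $t$ uniformly and running $\mu_t$ from $\rho$ for a geometric time, at an expected cost of at most $H$ samples. Let $\bar\nu^{(m)}$ and $\widehat\nu^{(m)}$ be the true and empirical laws of $(s,a^{(m)})$. Agent $m$ takes $\widehat\pi^{(m)}(\cdot|s)$ to be the conditional law under $\widehat\nu^{(m)}$, and the uniform law at unseen states. Let $\widehat\pi$ be the product policy.

By (2) and the definition of $\zeta_k$,
$$\frac1T\sum_tV_k(\mu_t)-V_k(\widehat\pi)=H\,\mathbb E_{\bar\nu}A_k(\widehat\pi;s,a)\le H\zeta_k+H\sum_m\mathbb E_{\bar\nu^{(m)}}A_k^{(m)}(\widehat\pi;s,a^{(m)}).$$
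The local advantage is bounded by $H$ in absolute value. It has mean zero under $\widehat\pi^{(m)}(\cdot|s)$ at every state, and hence under $\widehat\nu^{(m)}$. So the right side is at most
$$H\zeta_k+H^2\sum_m\|\bar\nu^{(m)}-\widehat\nu^{(m)}\|_1.$$

The $m$-th norm has expectation at most $\sqrt{|\mathcal S||\mathcal A^{(m)}|/N}$. By McDiarmid's inequality, with probability at least $1-\delta/2$ no norm exceeds its expectation by more than $\sqrt{2\ln(2M/\delta)/N}$. The last term is then $\mathcal O(H^2\sqrt{|\mathcal S|D_1L/N})$. This is at most $\epsilon/2$ for some $N=\mathcal O(|\mathcal S|D_1H^4L\epsilon^{-2})$. Adding the error from Theorem 2 proves (a).

**Proof of (b).** Use Algorithm 1 with $\ell=1$, delete line 4, and replace line 2 by the following rule. Estimate all $V_k(\mu_t)$ to within $\epsilon/16$ from $\mathcal O(H^2L\epsilon^{-2})$ fresh truncated rollouts. By Hoeffding's inequality, all estimates in all runs are this accurate with the required probability. If every estimate is at least $\theta_k-\epsilon/4$, accept and return $\mu_t$. Otherwise let $\lambda_t$ be the point mass at an index that fails this test. Reject if no iteration accepts.

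For the analysis, continue an accepted run to time $T$ with arbitrary multipliers, so that (7) holds for attainable targets. In a rejected run, every iteration has
$$\sum_k\lambda_{t,k}\big(\theta_k-V_k(\mu_t)\big)>3\epsilon/16,$$
which contradicts (7). So attainable targets are accepted. An accepted policy satisfies $V_k(\mu_t)\ge\theta_k-\epsilon/2$ for all $k$. The bisection in Step 4 of Appendix A then gives the claimed bounds. Each run uses $\mathcal O\big(Th(|\mathcal S|+H^2L\epsilon^{-2})\big)$ samples. $\square$

## C Proof of Theorem 4

**The instances.** Every state is absorbing and $\rho$ is uniform. Each state $s$ has a hidden joint action $a_s^*$. Let $o_s(a)$ be the number of agents on which $a$ agrees with $a_s^*$. Set
$$r_0(s,a)=r_1(s,a)=\frac{\zeta\,(o_s(a)-\ell)_+}{\max\{\ell,M-\ell\}},\qquad\xi_1=\alpha_\ell H\zeta.$$
The rewards lie in $[0,\alpha_\ell\zeta]$. Playing $a_s^*$ at each state is feasible and optimal, with value $\alpha_\ell H\zeta$.

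**The advantage gaps.** Each $Q_k(\pi;s,\cdot)$ is $r_k(s,\cdot)$ plus a constant. So it suffices to compute $Rf$ for $f=(o_s-\ell)_+$. Suppose that, in passing from $b$ to $a$, exactly $u$ agents stop agreeing with $a_s^*$ and $v$ agents start agreeing.

- If $o_s(b)<\ell$, all single-agent differences vanish. Then $Rf(a,b)=f(a)\in[0,M-\ell]$.
- If $o_s(b)>\ell$, they sum to $v-u$. Then $Rf(a,b)=(\ell-o_s(a))_+\in[0,\ell]$.
- If $o_s(b)=\ell$, they sum to $v$. Then $Rf(a,b)=-\min\{u,v\}\in[-\ell,0]$.

The value $M-\ell$ occurs when $(o_s(b),o_s(a))=(0,M)$, and the value $\ell$ occurs when $(o_s(b),o_s(a))=(M,0)$. Hence $\bar\zeta_k=\zeta$, and Fact 1 gives $\zeta_k=\zeta$.

**The query bound.** Draw the hidden actions independently and uniformly. Let $n_s$ be the number of queries at $s$, and let $\widehat a_s$ be an action drawn from the output policy at $s$. Call $a$ a *hit* at $s$ if $o_s(a)>\ell$.

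Fix $s$ and $n_0>0$. Consider a fictitious run with the same internal randomness in which every reward at $s$ is reported as zero. This run is independent of $a_s^*$. So with probability at least $1-(n_0+1)p$, there is no hit among its first $\lfloor n_0\rfloor$ queries at $s$ and its output action at $s$. If this happens and the real run has $n_s\le n_0$, the two runs coincide. Therefore
$$\mathbb P(\widehat a_s\text{ is a hit})\le(n_0+1)p+\mathbb E[n_s]/n_0.$$

Average over $s$, use $\sum_s\mathbb En_s\le n$, and optimize over $n_0$. The average hit probability is at most $p+2\sqrt{np/|\mathcal S|}$. Only hits earn reward, so
$$\mathbb EV_0(\pi)\le\alpha_\ell H\zeta\big(p+2\sqrt{np/|\mathcal S|}\big)$$
on average over the instances, and hence on at least one of them. $\square$

## D Proof of Theorem 5

We use a self-loop construction in the style of Azar et al. (2013). There are $S'=|\mathcal S|-1$ decision states with reward $1$ and one absorbing state with reward $0$. The distribution $\rho$ is uniform on the decision states. All safety scores and thresholds are zero. Put
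$$\sigma=64\epsilon/H\le1/2,\qquad\sigma_m=\sigma\sqrt{|\mathcal A^{(m)}|/D_1},$$
so that $\sum_m\sigma_m=\sigma$. Draw a hidden joint action $a_s^*$ uniformly and independently for each decision state. From $s$, the chain stays at $s$ with probability
$$p_s(a)=\gamma+(1-\gamma)\sum_m\sigma_m\mathbb 1\{a^{(m)}=a_s^{*(m)}\},$$
and is absorbed otherwise. The function $Q_0(\pi;s,a)=1+\gamma p_s(a)V_0(\pi;s)$ is additive over the agents, so all gaps vanish.

Let $\widehat a_s\sim\pi(\cdot|s)$, and let $p_s(\pi)$ be the mean of $p_s(\widehat a_s)$ given $\pi$. Then $V_0(\pi;s)=1/(1-\gamma p_s(\pi))$. On $[\gamma,1]$, the map $p\mapsto1/(1-\gamma p)$ has derivative at least $H^2/8$. Averaging over the instances gives
$$\mathbb E\big[V_0(\pi^*)-V_0(\pi)\big]\ge\frac H8\sum_m\sigma_m\,\frac1{S'}\sum_s\mathbb P\big(\widehat a_s^{(m)}\ne a_s^{*(m)}\big).\tag{8}$$

Let $n$ be the budget in the theorem and put $n_0=8n/S'$. By Markov's inequality, the probability of more than $n_0$ queries at $s$, averaged over $s$, is at most $1/8$.

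Fix $s$ and $m$, and condition on all hidden entries except $a_s^{*(m)}$. Stop the algorithm if it tries to exceed $n_0$ queries at $s$. Let $\mathbb P_u$ be the law of this stopped experiment when $a_s^{*(m)}=u$. Let $\mathbb P_0$ be its law when the $m$-th term of $p_s$ is deleted.

The two models differ only on queries at $s$ with $a^{(m)}=u$. Let $n_u$ count these queries. All staying probabilities lie in $[1/2,\,1-1/(2H)]$, and Bernoulli laws satisfy $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le4\sigma_m^2\,\mathbb E_0[n_u]/H.$$
Since $\sum_un_u\le n_0$, the inequalities of Pinsker and Jensen yield
$$\frac1{|\mathcal A^{(m)}|}\sum_u\mathbb P_u\big(\text{not stopped},\ \widehat a_s^{(m)}=u\big)\le\frac12+\sqrt{\frac{2\sigma_m^2n_0}{H|\mathcal A^{(m)}|}}=\frac12+\sqrt{\frac{2^{16}\epsilon^2n}{H^3S'D_1}}\le\frac58.$$
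The last step uses $|\mathcal S|\le2S'$.

So for every $m$, the average error probability in (8) is at least $1-5/8-1/8=1/4$. The right side of (8) is at least $H\sigma/32=2\epsilon$. $\square$

## E Supporting Lemmas

The first lemma is the implicit exploration bound of Neu (2015). We include a proof of the form that we use.

**Lemma 1.** *In each round $t\le T$, let $\chi_t$ map $X$ onto a set of at most $n$ elements, and let $y_t$ be a $[0,1]$-valued function on that set. Suppose that, given the past, $(\chi_t,y_t)$ is independent of the draw $x_t\sim w_t$. Let $\Lambda\ge\ln(2|X|/\delta')$, and run (3) with loss $y_t(\chi_t(x_t))$ and $\eta=\sqrt{\Lambda/(nT)}$. With probability at least $1-\delta'$,*
$$\sum_t\big[y_t(\chi_t(x_t))-y_t(\chi_t(x))\big]\le7\sqrt{nT\Lambda}\quad\text{for all }x\in X.$$

*Proof.* We may assume $\Lambda\le T$, since the bound is trivial otherwise. Write
$$u_t=\chi_t(x_t),\quad p_t(u)=w_t(\chi_t^{-1}(u)),\quad z_t=\frac{y_t(u_t)}{p_t(u_t)+\eta},\quad\widehat y_t(x)=z_t\mathbb 1\{\chi_t(x)=u_t\}.$$
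Then $\langle w_t,\widehat y_t\rangle=y_t(u_t)-\eta z_t$ and $\langle w_t,\widehat y_t^2\rangle\le z_t$. The exponential weights inequality for nonnegative losses is
$$\sum_t\langle w_t,\widehat y_t\rangle\le\sum_t\widehat y_t(x)+\frac{\ln|X|}\eta+\frac\eta2\sum_t\langle w_t,\widehat y_t^2\rangle.$$
It gives
$$\sum_ty_t(u_t)\le\sum_t\widehat y_t(x)+\frac\Lambda\eta+\frac32\sum_t\eta z_t.\tag{9}$$

The inequality $v/(1+v)\le\ln(1+v)$ implies
$$e^{\eta\widehat y_t(x)}\le1+\eta\,\mathbb 1\{\chi_t(x)=u_t\}\,y_t(u_t)/p_t(u_t).$$
Hence $\exp\big(\eta(\widehat y_t(x)-y_t(\chi_t(x)))\big)$ has conditional mean at most $1$. Also, $\eta z_t\in[0,1]$ has conditional mean at most $\eta n$, so $\exp(\eta z_t-2\eta n)$ has conditional mean at most $1$.

Apply Markov's inequality to the products of these variables and take a union bound. With probability at least $1-\delta'$, for all $x$,
$$\sum_t\widehat y_t(x)\le\sum_ty_t(\chi_t(x))+\Lambda/\eta,\qquad\sum_t\eta z_t\le2\eta nT+\Lambda.$$
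Substituting into (9) bounds the regret by $5\sqrt{nT\Lambda}+3\Lambda/2\le7\sqrt{nT\Lambda}$. $\square$

Value functions are known to lie in the convex hull of those of deterministic policies (Dadashi et al., 2019). We need weights that work for all rewards at once and can be sampled without knowing $\mathcal P$.

**Lemma 2.** *For every joint policy $\mu$ there is a random deterministic policy $d:\mathcal S\to\mathcal A$ with $\mathbb EV_k(d;s)=V_k(\mu;s)$ for all $k$ and $s$. It can be drawn with at most $|\mathcal S|H$ samples in expectation.*

*Proof.* Let $P_\mu$ be the state transition matrix of $\mu$, and let $Z_\mu=\det(I-\gamma P_\mu)>0$. By Cramer's rule, $Z_\mu V_k(\mu;s)$ is the determinant of $I-\gamma P_\mu$ with column $s$ replaced by the vector of expected rewards. In both matrices, row $s'$ is the $\mu(\cdot|s')$-average of the rows belonging to single actions. By multilinearity of the determinant, the weights
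$$w(d)=\frac{Z_d}{Z_\mu}\prod_s\mu(d(s)|s)$$
sum to one and satisfy $\sum_dw(d)V_k(d;s)=V_k(\mu;s)$.

To sample from $w$, add a root $\partial$ and consider the following labeled chain. At $s$ it draws $a\sim\mu(\cdot|s)$. It then moves to $\partial$ with probability $1-\gamma$, and otherwise to $s'\sim\mathcal P(\cdot|s,a)$. The edge it uses carries the label $a$.

Wilson's algorithm starts with the tree $\{\partial\}$. From each state not yet in the tree, it runs the chain until it meets the tree, and adds the loop-erased path. Wilson (1996) proves that the resulting spanning tree, directed toward $\partial$, has probability proportional to the product of its edge probabilities.

Let $d(s)$ be the label of the tree edge leaving $s$. By the directed matrix-tree theorem, the trees with labels $d$ have total weight $Z_d\prod_s\mu(d(s)|s)$. So $d$ has law $w$. There are at most $|\mathcal S|$ walks, and each has expected length at most $H$. $\square$
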